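# Stable Matchings with Exponentially Decaying Weights: How the Decay Rate Sets the Number of Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ men and $n+r$ women, $0\le r\le n$, answer $k$ yes/no questions at random and rank one another by a Hamming distance in which question $i$ has weight $\beta^i$. For $\beta=1/2$, Abadi and Prabhakar showed that $(2+\epsilon)\log_2 n$ questions give a unique stable matching without tie-breaking. We ask what replaces the constant $2$ for other fixed $\beta\in(0,1)$, and find that the answer is arithmetic. The constant remains $2$ exactly when $\beta$ is not a root of a nonzero polynomial with coefficients $0,\pm1$.

For every $\beta$ we determine the sharp threshold at which ties disappear from the preference lists. We also find the thresholds at which tie-breaking stops affecting the outcome and at which the stable matching becomes unique. These two are proved sharp if $\beta\le1/\sqrt2$, if $\beta$ is transcendental or has Mahler measure at least $1.7$, or if $r=n^{1-o(1)}$. Otherwise they are determined within a factor of two. Finally, a single constant works for all decay rates if and only if Lehmer's conjecture holds for real algebraic numbers.

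## 1 Introduction

Gale and Shapley [9] proved that every marriage market has a stable matching. There may be many, and much work has gone into finding out when a large market has essentially one. With independent uniform preference lists, the expected number is asymptotic to $e^{-1}n\ln n$ (Pittel [19]). Almost everyone has a unique stable partner when the lists are short (Immorlica and Mahdian [13]) or the two sides have different sizes (Ashlagi, Kanoria and Leshno [2]). Correlated lists can instead produce exponentially many stable matchings (Hoffman, Levy and Mossel [12]).

Abadi and Prabhakar [1] derived preferences from proximity. In their model of a dating site, each participant answers $k$ binary questions and prefers partners with similar answers. They proved that if question $i$ has weight $2^{-i}$, then $(2+\epsilon)\log n$ questions give a unique stable matching with no need to break ties. (Logarithms are to base 2.) They also remarked that their results extend to other exponentially decaying weights.

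Under the weights $2^{-i}$, each question outweighs all later ones together, so a designer may well prefer a slower decay $\beta^i$. Different sets of disagreements can then have the same total weight. For example, if $\beta=(\sqrt5-1)/2$, disagreeing on one question costs exactly as much as disagreeing on the next two. This paper asks how many questions are needed at a given decay rate, and whether there is a bound that holds for all rates. We know of no earlier work on either question.

**Our results.** A designer may want (S) no ties in any list, (T) an outcome that does not depend on tie-breaking, or just (U) a unique stable matching after ties are broken at random. We express the number of questions needed for each through entropies of the random sum $\sum\pm\beta^i$. The formula for (S) is sharp for every $\beta$. Those for (T) and (U) are always lower bounds, and are sharp under the conditions in the abstract. The table gives the coefficient of $\log n$ in three cases.

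| Decay rate $\beta$ | (U) | (T) | (S) |
|---|---|---|---|
| not a root of a $\{0,\pm1\}$ polynomial | $3/2$ | $2$ | $2$ |
| $(\sqrt5-1)/2$ | $1.687\ldots$ | $2.451\ldots$ | $4.354\ldots$ |
| inverse of Lehmer's number, $0.850\ldots$ | $\ge2.42$ | $\ge5.26$ | $\ge8.53$ |

So the uniqueness theorem of [1] extends to every $\beta$, but not always with the same constant. Up to absolute factors, the constant is $1/\min\{1,\log M(\beta)\}$, where $M(\beta)$ is the Mahler measure. Its boundedness in $\beta$ is therefore equivalent to the real case of Lehmer's conjecture.

The main difficulty comes from participants who find no partner nearby. Who they are depends on the whole market, and we must show that they are not concentrated on the rare profiles that produce ties. Lemma A.3 does this for an arbitrary fixed set of profiles.

Section 2 collects definitions and known results. Section 3 describes the model and states the thresholds. Section 4 studies their dependence on $\beta$, and Section 5 concludes. Proofs are in the appendix.

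## 2 Background and Previous Work

Each participant has a strict preference list of acceptable members of the other side. A mutually acceptable pair *blocks* a matching if both prefer each other to their current situation. A matching is *stable* if no pair blocks it.

**Theorem 2.1** (Rural Hospital [18]). *All stable matchings leave the same participants unmatched.*

Suppose that participants rank the other side by distance and order equidistant candidates by a personal *tie-breaking list*. Let $D(z)$ be the distance from $z$ to their partner in a stable matching, with $D(z)=\infty$ if $z$ is unmatched. In the market *truncated at $t$*, only pairs at distance less than $t$ are acceptable. The pairs of a stable matching at distance less than $t$ form a stable matching of the truncated market, so Theorem 2.1 gives the following.

**Lemma 2.2** ([1, Lemma 3.1 and its proof]). *Given the tie-breaking lists, $D(z)$ is the same in all stable matchings. Moreover, $D(z)\ge t$ if and only if $z$ is unmatched in the market truncated at $t$.*

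The *Mahler measure* of a polynomial $P=a\prod_j(z-\alpha_j)$ is $M(P)=|a|\prod_j\max\{1,|\alpha_j|\}$. For algebraic $\beta$, $M(\beta)$ is the measure of its minimal polynomial over $\mathbb Z$. For transcendental $\beta$ we set $M(\beta)=\infty$. Write
$$h(\beta)=\min\{1,\log M(\beta)\}.$$

Lehmer's conjecture [16] states that $M(\alpha)$ is bounded away from $1$ over nonzero algebraic $\alpha$ that are not roots of unity. The smallest known value is attained by Lehmer's number $1.17628\ldots$, which equals its own measure. The *real case* is the same statement for real $\alpha$. It contains the question of whether Salem numbers accumulate at $1$, and to our knowledge it is open; see [20].

**Theorem 2.3** (Dobrowolski [8]). *There is $c_1>0$ such that $\log M(\alpha)\ge c_1(\log\log d/\log d)^3$ whenever $d\ge3$ and $\alpha\ne0$ has degree at most $d$ and is not a root of unity.*

**Theorem 2.4** (Breuillard and Varjú [6, Theorem 5]). *There is $c_2>0$ such that, for algebraic $\beta$, the Shannon entropy of $\sum_{i\le m}\pm\beta^i$ divided by $m$ converges to a limit between $c_2h(\beta)$ and $h(\beta)$.*

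This limit goes back to Garsia [10]. Breuillard and Varjú used Theorem 2.4 to show that Lehmer's conjecture is equivalent to a conjecture on the growth of linear groups, and our Theorem 4.2 is in the same spirit. Ties are governed by Rényi entropies of the same sums, which are studied in [7, 15].

## 3 Stable Matching on Weighted Hypercubes

### 3.1 The model

Fix $\beta\in(0,1)$. There are $n$ men and $n+r$ women, where $0\le r=r(n)\le n$. Their profiles are independent and uniform on $Q_k=\{0,1\}^k$, and
$$d(x,y)=\sum_{i=1}^k\beta^i\,\mathbf 1(x_i\ne y_i).$$
The tie-breaking lists are independent and uniform. The case $\beta=1/2$, $r=0$ is the Weighted Hamming model of [1]. We consider three properties.

* **(S)** Nobody is at the same distance from two members of the other side.
* **(T)** One matching is the only stable matching for every choice of tie-breaking lists.
* **(U)** With the random tie-breaking lists, the stable matching is unique.

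By Lemma 2.2, (S) implies (T), which implies (U). The matching in (T) is super-stable in the sense of Irving [14].

Let $L=\lfloor\log n\rfloor$. A property *has threshold $\kappa$* if, for every $\epsilon>0$, it holds with high probability when $k\ge(\kappa+\epsilon)\log n$ and fails with high probability when $L\le k\le(\kappa-\epsilon)\log n$.

### 3.2 Tie exponents

Let $x,x',y,y'$ be independent and uniform on $Q_m$, and put
$$p_m=\mathbb P\big(d(x,y)=d(x,y')\big),\qquad g_m=\mathbb P\big(d(x,y)=d(x,y')=d(x',y)=d(x',y')\big).$$
For $v\in Q_m$, let $q(v)=\mathbb P(\sum_{i:v_i=1}\pm\beta^i=0)$, with independent fair signs. This is the probability that a random man is equidistant from two women whose profiles differ by $v$. For uniform $v\in Q_m$ and $s\in[0,1]$, with the convention $0^0=0$, define
$$H=\lim_m\frac{-\log p_m}{m},\qquad G=\lim_m\frac{-\log g_m}{m},\qquad \Lambda(s)=\lim_m\frac{-\log\mathbb E\,q(v)^s}{m}.$$
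Call $\beta$ *exceptional* if it is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$.

**Lemma 3.1.** *These limits exist, and each equals the infimum over $m$. Moreover:*

*(i) $\Lambda(s)\le\Lambda(1)=H$ and $0<3H/2\le G\le\min\{3H,1+H\}$;*

*(ii) if $\beta\le1/\sqrt2$, then $H\ge1/2$ and $G\ge1$; and*

*(iii) if $\beta$ is exceptional, then $H<1$ and $G<2$. Otherwise $\Lambda\equiv1$ and $G=2$.*

### 3.3 Our results

**Theorem 3.2.** *For every $\beta\in(0,1)$ and $0\le r\le n$, property (S) has threshold*
$$\kappa_S=\inf_{0\le s\le1}\frac{2+s}{\Lambda(s)}\in\Big[\frac2H,\frac3H\Big].$$

**Theorem 3.3.** *Fix $\beta\in(0,1)$ and $\epsilon>0$, and let $0\le r\le n$. Put*
$$\gamma_T=\max\{0,\tfrac12-H\},\qquad\gamma_U=\max\{0,\tfrac12-H,1-G\}.$$
*The following hold with high probability:*

*(i) if $L\le k\le(1+1/H-\epsilon)\log n$, then (T) fails;*

*(ii) if $L\le k\le(1+1/G-\epsilon)\log n$, then there are at least $2^{n^\delta}$ stable matchings, for some $\delta=\delta(\beta,\epsilon)>0$;*

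*(iii) if $k\ge(1+(1+\gamma_T)/H+\epsilon)\log n$, then (T) holds; and*

*(iv) if $k\ge(1+(1+\gamma_U)/G+\epsilon)\log n$, then (U) holds.*

*If $r=n^{1-o(1)}$, then (iii) and (iv) hold with $\gamma_T$ and $\gamma_U$ replaced by $0$.*

Lemma 3.1 and Lemma 4.1 below give conditions under which $\gamma_T=\gamma_U=0$.

**Corollary 3.4.** *Suppose that $\beta$ is not exceptional, or $\beta\le1/\sqrt2$, or $M(\beta)\ge1.7$, or $r=n^{1-o(1)}$. Then (T) has threshold $1+1/H$ and (U) has threshold $1+1/G$.*

The formulas can be read as follows. The first $\log n$ answers divide the market into about $n$ small groups. The remaining answers must remove the ties from all of these groups, which takes a further $(\log n)/H$ questions. A second stable matching needs a whole cycle of ties, and these disappear after a further $(\log n)/G$ questions.

**Remark.** Whether "without tie-breaking" is read as (S) or as (T), the constant $2$ of [1, Theorem 3.4(ii)] is valid exactly for the non-exceptional rates. Indeed, $1+1/H>2$ for every exceptional rate. For uniqueness alone, the threshold at $\beta=1/2$ is $3/2$.

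## 4 Dependence on the Decay Rate

### 4.1 Mahler measure

We need a counterpart of Theorem 2.4 for $H$. It serves only as a tool here, and we make no attempt to optimize it. Let $\theta(s)=\sum_{j\in\mathbb Z}e^{-s^2j^2}$, with $\theta(\infty)=1$.

**Lemma 4.1.** *We have $\log\big(\theta(1)/\theta(M(\beta))\big)\le H\le h(\beta)$. In particular, $H\ge c_3h(\beta)$ for an absolute constant $c_3>0$. If $M(\beta)\ge1.7$, then $H\ge2/3$ and $G\ge1$.*

**Theorem 4.2.** *Let $0\le r\le n$. There is an absolute constant $C_0$ such that the following hold.*

*(i) Fix $\beta\in(0,1)$ and $\epsilon>0$. With high probability, (S), (T) and (U) all hold if $k\ge(C_0/h(\beta))\log n$, and all fail if $L\le k\le(1+1/(3h(\beta))-\epsilon)\log n$.*

*(ii) The real case of Lehmer's conjecture is true if and only if there is a constant $C\ge1$ such that, for every fixed $\beta\in(0,1)$, the market with $k=\lceil C\log n\rceil$ has property (U) with high probability. The same is true with (S) or (T) in place of (U).*

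*(iii) Unconditionally, if $k\ge C_0\log n\,(\log\log n/\log\log\log n)^3$, then (S) holds with high probability, uniformly in $\beta\in(0,1)$.*

For the inverse of Lehmer's number, $H\le0.2343$ and $G\le0.7028$. This gives the last row of the table. At this rate, $2.4\log n$ questions still leave at least $2^{n^\delta}$ stable matchings.

### 4.2 The golden ratio

**Theorem 4.3.** *Let $\beta=(\sqrt5-1)/2$. For $j\in\{1,3\}$, let $z_j$ be the root in $(0,1)$ of $(1-z)(1-z^2/2)=jz^3/4$. Then*
$$H=1+\log z_1=0.6889\ldots,\qquad G=2+\log z_3=1.4542\ldots.$$
*For all $0\le r\le n$, the thresholds of (U), (T) and (S) are $1+1/G$, $1+1/H$ and $3/H$, respectively.*

## 5 Conclusion

The number of questions a dating site needs is logarithmic for every fixed decay rate, with a constant set by the polynomial relations that the rate satisfies. Bounding this constant over all rates is the real case of Lehmer's problem.

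One case is left open. We have not found the exact thresholds of (T) and (U) in balanced or nearly balanced markets when $\gamma_T$ or $\gamma_U$, respectively, is positive. This can happen only for algebraic $\beta>1/\sqrt2$ with $M(\beta)<1.7$. There, our upper and lower bounds differ by a factor of at most $3/2$ for (T) and $2$ for (U).

## A Appendix

Implicit constants may depend on $\beta$ and on other fixed parameters, except in Section A.3.

### A.1 Proofs omitted from Section 3

Let $\pi_m(t)=\mathbb P(d(x,y)=t)$ on $Q_m$, and let $\pi_m^*=\max_t\pi_m(t)$.

**Proof of Lemma 3.1.** Ties on two consecutive blocks of questions give a tie on their union. Hence $p_m$, $g_m$ and $\mathbb Eq^s$ are supermultiplicative in $m$, and Fekete's lemma gives the first claim. Since $q\le1$ and $\mathbb Eq=p_m$, we have $\Lambda(s)\le\Lambda(1)=H$.

The characters of $Q_m$ simultaneously diagonalize the matrices $K_t(x,y)=2^{-m}\mathbf 1(d(x,y)=t)$. The eigenvalues $\lambda_{t,\chi}$ are real and satisfy $|\lambda_{t,\chi}|\le\pi_m(t)$, with equality for the trivial character. By Parseval's identity, $\sum_\chi\lambda_{t,\chi}^2=\pi_m(t)$. Since $p_m=\sum_t\pi_m(t)^2$ and $g_m=\sum_{t,\chi}\lambda_{t,\chi}^4$, we get
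$$p_m^3\le\sum_t\pi_m(t)^4\le g_m\le\sum_t\pi_m(t)^3\le\min\{p_m^{3/2},(\pi_m^*)^2\}.$$
Taking $x=x'$ also gives $g_m\ge2^{-m}p_m$.

If $\beta^j\le1/2$, then the weights $\beta,\beta^{1+j},\beta^{1+2j},\ldots$ have distinct subset sums. Conditioning on the other answers gives $p_m\le\pi_m^*\le2^{-m/j}$, so $H\ge1/j$ and $G\ge2/j$. This proves (i) and (ii).

If $\beta$ is not exceptional, then $q(v)=\mathbf 1(v=0)$ and $g_m=4^{-m}$. If it is exceptional, then $p_m>2^{-m}$ for some $m$, so $H<1$ and $G\le1+H<2$. ∎

We record two shifted bounds. By Cauchy–Schwarz, for every real $w$,
$$\mathbb P\big(d(x,y)-d(x,y')=w\big)\le p_m.\tag{1}$$
Let $d_1,\ldots,d_4$ be the distances around the cycle $x,y,x',y'$. By Hölder's inequality, for all real $w_1,\ldots,w_4$,
$$\mathbb P(d_1-w_1=\cdots=d_4-w_4)=\sum_{t,\chi}\prod_{j=1}^4\lambda_{t+w_j,\chi}\le g_m.\tag{2}$$

**Proof of Theorem 3.2.** The range of $\kappa_S$ follows from Lemma 3.1(i). Put $\rho=\mathbb E\min\{1,nq(v)\}$, with $v$ uniform on $Q_k$. A union bound over pairs on the same side shows that (S) fails with probability $O(n^2\rho)$. Since $\rho\le n^s2^{-\Lambda(s)k}$ for all $s\in[0,1]$, this tends to zero when $k\ge(\kappa_S+\epsilon)\log n$.

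*If $n^2\rho\to\infty$, then (S) fails with high probability.* Keep only $n$ of the women. For a man $x$ and a pair $\{y,y'\}$ of women whose profiles differ by $v$, let
$$X_{xyy'}=\mathbf 1\big(d(x,y)=d(x,y')\big)\min\{1,1/(nq(v))\}.$$
Each variable has mean $\rho/n$, so their sum $Z$ has mean $\binom n2\rho$.

By translation invariance of $d$, two terms sharing at most one participant are independent. Pairs of terms sharing both women contribute at most $2\mathbb EZ$ to the variance. Pairs sharing the man and exactly one woman contribute at most $n^4(\rho/n)\pi_k^*$. Therefore
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=O\Big(\frac{1+n\pi_k^*}{n^2\rho}\Big).$$

Suppose $n\pi_k^*>1$. Choose $t$ with $\pi_k(t)=\pi_k^*$, and let $q_t(v)$ be the probability of a tie at distance exactly $t$. Then $q_t\le\pi_k^*$ and $\mathbb Eq_t=(\pi_k^*)^2$, so $\rho\ge\mathbb Eq_t/\pi_k^*=\pi_k^*$. Thus in all cases the ratio above is $O(1/(n^2\rho)+1/n)$, and Chebyshev's inequality applies.

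*If $k\le\kappa\log n$ with $\kappa<\kappa_S$, then $n^2\rho\to\infty$.* The functions $\Lambda_m(s)=-m^{-1}\log\mathbb Eq^s$ are continuous on $[0,1]$ and decrease to $\Lambda$ as $m$ runs through the powers of two. By compactness, there are $m$ and $\delta>0$ such that $2+s-\kappa\Lambda_m(s)\ge\delta$ for all $s\in[0,1]$.

Cut $v$ into $J=\lfloor k/m\rfloor$ blocks $v^1,\ldots,v^J$ of length $m$ and a remainder. Put $R=\log n+\sum_j\log q(v^j)$. Requiring the remainder to be zero gives $\rho\ge2^{-m}\mathbb E\min\{1,2^R\}$. Also,
$$F(s):=\mathbb E[2^{sR};R>-\infty]=n^s2^{-Jm\Lambda_m(s)}\ge n^{\delta-2}.$$

Let $s$ minimize $F$ on $[0,1]$, and let $\widetilde{\mathbb E}$ be expectation under the law with density $2^{sR}/F(s)$ on $\{R>-\infty\}$. The blocks remain independent and have bounded contributions, so $R$ has variance $O(k)$. Its mean $\bar R$ has the sign of $F'(s)$. Thus $\bar R=0$ if $0<s<1$, $\bar R\ge0$ if $s=0$, and $\bar R\le0$ if $s=1$. In each case the 1-Lipschitz function $\xi(z)=\max\{sz,(s-1)z\}$ vanishes at $\bar R$. By Jensen's inequality,
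$$\mathbb E\min\{1,2^R\}=F(s)\,\widetilde{\mathbb E}\,2^{-\xi(R)}\ge F(s)\,2^{-\widetilde{\mathbb E}|R-\bar R|}\ge n^{\delta-2-o(1)}.\qquad∎$$

An *$i$-cell* is the set of profiles with prescribed first $i$ answers. Profiles in different $i$-cells are at distance at least $\beta^i$. Fix an integer $c\ge0$ with $\beta^{c+1}<1-\beta$. Then every $(i+c)$-cell has diameter less than $\beta^i$.

**Proof of Theorem 3.3, parts (i) and (ii).** Call an $(L-c)$-cell *good* if it contains exactly two men and two women, all in one $L$-cell. The expected number of good cells is $\Theta(n)$, and changing one profile changes this number by at most two. By the bounded differences inequality [17], there are $\Theta(n)$ good cells with high probability.

Members of a good cell prefer each other to all outsiders. Hence stable matchings of the good cells combine freely with a stable matching of the rest of the market.

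Condition on everyone's first $L$ answers. Independently for each good cell, all four distances are equal with probability $g_{k-L}$. Given this, the cell has two stable matchings with probability $1/8$, as in the proof of [1, Theorem 3.2]. In the range of (ii), $g_{k-L}\ge n^{2\delta-1}$ for some $\delta>0$ and all large $n$. So with high probability at least $n^\delta$ good cells have two stable matchings.

For (i), use cells with one man and two women, and $p_{k-L}$ in place of $g_{k-L}$. If the two women are equidistant from the man, he marries whichever comes first on his tie-breaking list. ∎

### A.2 Proof of Theorem 3.3, parts (iii) and (iv)

By Theorem 3.2 we may assume $L\le k=O(\log n)$, so there are polynomially many profiles. We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$". All such bounds below are uniform, so polynomially many of them can be combined. We generate the tie-breaking lists from independent uniform scores, one for each ordered pair of participants.

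Call a path or cycle of distinct participants, alternating between the two sides, *live* if all its edges have the same length $t$ and all its members have $D\ge t$.

**Lemma A.1.** *If there is no live cycle, then (U) holds. If there is no live path with two edges, then (T) holds.*

*Proof.* By Theorem 2.1, the symmetric difference of two stable matchings consists of cycles. By Lemma 2.2 these cycles are live.

Now suppose there is no live path with two edges, and let $\mu$ be stable. Suppose a pair $\{z,z'\}\notin\mu$ has $d(z,z')\le\min\{D(z),D(z')\}$. Stability forces equality for one member, say $d(z,z')=D(z)$. Then $\mu(z),z,z'$ is a live path, a contradiction.

So no such pair exists, and $\mu$ is stable for every choice of lists. For any one choice, every other stable matching has the same matching distances as $\mu$. Its pairs therefore satisfy the inequality above and belong to $\mu$. ∎

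Call $z$ an *$i$-survivor* if $D(z)\ge\beta^i$. The market truncated at $\beta^i$ splits into separate markets on the $i$-cells. By Lemma 2.2, whether $z$ is an $i$-survivor depends only on the participants in the $i$-cell of $z$.

**Lemma A.2.** *Let $i+c\le k$, and let an $i$-cell contain $m$ men and $m'$ women with independent uniform profiles in it. The expected number of $i$-survivors in the cell is at most $|m'-m|+O(\sqrt{m+m'})$. If $m'>m$, the probability that some man in it is an $i$-survivor is at most $2^c\exp\big(-\Omega((m'-m)^2/(m+m'))\big)$.*

*Proof.* We use the familiar vacancy chain property (cf. [5]): adding a participant $z$ changes the matched or unmatched status of at most one other participant. To see this, take the symmetric difference of stable matchings with and without $z$. Anyone whose status changes is an end of one of its paths. Consider a path $v_0,v_1,\ldots$ that avoids $z$. Since $v_0$ prefers $v_1$ to being alone, stability forces $v_2$ to exist and $v_1$ to prefer $v_2$ to $v_0$. Repeating this argument, the path never ends, which is impossible. So the only possible path has $z$ as an end.

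For each of the $2^c$ cells $Q$ of depth $i+c$ inside the given cell, let $\Delta_Q$ be the number of surviving women minus the number of surviving men in $Q$. Since $Q$ has diameter less than $\beta^i$, its survivors are all on one side. The total number of survivors is therefore $\sum_Q|\Delta_Q|$.

Condition on the scores. We have $\sum_Q\Delta_Q=m'-m$, so translation invariance gives $\mathbb E\Delta_Q=2^{-c}(m'-m)$. Changing one profile changes $\Delta_Q$ by at most four. Both claims now follow from the bounded differences inequality. ∎

Let $N_i=\sqrt{n2^{-i}}$. By Chernoff's bound, w.o.p. every $i$-cell with $N_i\ge\log^2n$ contains its expected numbers of men and of women, each up to an error of $N_i\log n$.

Let $a_0$ be the largest $i\ge1$ with $rN_i\ge n\log^2n$, and let $a_0=0$ if there is none. If $a_0\ge1$, then w.o.p. every $a_0$-cell has a surplus of at least $\frac12N_{a_0}\log^2n$ women. By Lemma A.2, w.o.p. no man is then an $a_0$-survivor.

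Define the *level* of a length $t$ to be
$$a=\min\big(\{L\}\cup\{i\ge1:\beta^i\le t\}\big).$$
A live path or cycle of level $a$ lies in one $(a-1)$-cell. If $a<L$, all its members are $a$-survivors. It therefore suffices to consider levels $a_0<a\le L$.

Let $\omega$ be the market with a fixed set of $O(1)$ participants removed. For $i<L$, let $f_i(b)$ be the conditional probability, given $\omega$, that a single newcomer with profile $b$ is an $i$-survivor when added to $\omega$. The probability is over the scores involving the newcomer. There is one such function for each side, and our estimates apply to both. Put $f_L\equiv1$. Note that $f_i\le f_{i+1}$.

Let $\mathcal F_i$ record the first $i$ answers of everyone in $\omega$. Given $\mathcal F_i$, the restrictions of $f_i$ to different $i$-cells are independent. By translation invariance and exchangeability, $\mathbb E[f_i(b)\mid\mathcal F_i]$ is the expected fraction of survivors on the newcomer's side of the cell. Thus, on the $\mathcal F_i$-measurable event that the cell counts are as above, Lemma A.2 gives
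$$\mathbb E[f_i(b)\mid\mathcal F_i]=O\Big(\frac rn+\frac{\log n}{N_i}\Big)=O\Big(\frac{\log^2n}{N_i}\Big)\qquad\text{if }i>a_0\text{ and }N_i\ge\log^2n.\tag{3}$$

The next lemma is the main step. Write $\langle\varphi\rangle_Q$ for the average of a function $\varphi$ over a cell $Q$.

**Lemma A.3.** *Fix $\eta>0$. Let $a_0<a\le L$, and let $\varphi\ge0$ be a deterministic function supported in one $(a-1)$-cell. Then w.o.p.*
$$n2^{-k}\sum_bf_a(b)\varphi(b)\le n^\eta\|\varphi\|,\qquad\text{where }\ \|\varphi\|=\sum_{i=a}^LN_i\max_{i\text{-cells }Q}\langle\varphi\rangle_Q.$$

*Proof.* For an $i$-cell $Q$ with $a\le i\le L$, put $B(Q)=n2^{-k}\sum_{b\in Q}f_i(b)\varphi(b)$. Trivially,
$$B(Q)\le N_i^2\langle\varphi\rangle_Q\le N_i\|\varphi\|.$$

Starting at $a$, increase the depth in steps of $\lfloor\frac\eta2\log n\rfloor$, and stop as soon as $N_i\le n^{\eta/2}$. There are $O(1/\eta)$ steps. Consecutive depths $i<i'$ satisfy $N_i/N_{i'}\le n^{\eta/4}$ and $N_{i'}\ge n^{\eta/4}$. At the last depth, every cell has $B(Q)\le n^{\eta/2}\|\varphi\|$.

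Suppose that w.o.p. all $i'$-cells satisfy $B(Q')\le A$, where $A\ge n^{\eta/2}\|\varphi\|$ is deterministic. Since $f_i\le f_{i'}$, w.o.p. each $i$-cell $Q$ satisfies
$$B(Q)\le\Sigma_Q:=\sum_{Q'\subset Q}\min\{B(Q'),A\}.$$
Given $\mathcal F_{i'}$, the summands are independent and lie in $[0,A]$. By (3), their total mean is at most
$$O(\log^2n)\,\frac{N_i^2\langle\varphi\rangle_Q}{N_{i'}}\le O(\log^2n)\,n^{\eta/4}\|\varphi\|\le A.$$
Hence $\mathbb E[e^{\Sigma_Q/A}\mid\mathcal F_{i'}]\le e^{e-1}$ on the event used in (3), and w.o.p. $B(Q)\le A\log^2n$ for all $i$-cells $Q$.

Working back to depth $a$ loses a factor $(\log n)^{O(1/\eta)}$. Summing over the two $a$-cells that cover the support of $\varphi$ completes the proof. ∎

A tie need not split into a tie on the early questions and a tie on the late ones, but there are few possible discrepancies. Define the set of *carries*
$$\mathcal C=\Big\{\sum_{i>j}\varepsilon_i\beta^{i-j}\ :\ 0\le j\le k,\ \ \varepsilon\in\{0,\pm1\}^k,\ \ \sum_{i=1}^k\varepsilon_i\beta^i=0\Big\}.$$

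**Lemma A.4.** $|\mathcal C|=k^{O(1)}=n^{o(1)}$.

*Proof.* If $\beta$ is not exceptional, then $\mathcal C=\{0\}$. Otherwise $\beta$ is an algebraic integer, and we use the standard argument with conjugates (cf. [10]). Every carry lies in $\mathbb Z[\beta]$ and also equals $-\sum_{i\le j}\varepsilon_i\beta^{i-j}$. Use the first expression at conjugates of $\beta$ of modulus at most one, and the second at the others. This shows that all conjugates of a carry have modulus at most $k$. Since $\mathbb Z[\beta]$ is a lattice under the Minkowski embedding, $|\mathcal C|=O(k^{\deg\beta})$. ∎

Let $\mathcal T_3$ be the set of triples of profiles that form a path with two edges of equal length of level $a$. Let $\mathcal T_4$ be the corresponding set for 4-cycles. Profiles may repeat. For $\ell\in\{3,4\}$, and either alternating assignment of sides, put
$$Y_\ell=(n2^{-k})^\ell\sum_{(b_1,\ldots,b_\ell)\in\mathcal T_\ell}f_a(b_1)\cdots f_a(b_\ell).$$

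**Lemma A.5.** *Fix $\eta>0$. W.o.p., for all $a_0<a\le L$,*
$$Y_3\le n^{1+5\eta}\,2^{-H(k-L)}\,2^{\gamma_T(L-a)},\qquad Y_4\le n^{1+5\eta}\,2^{-G(k-L)}\,2^{\gamma_U(L-a)}.$$

*Proof.* Restrict the sum to one of the $2^{a-1}$ cells of depth $a-1$. Apply Lemma A.3 to the sum over $b_\ell$, once for each value of the other variables. For each depth $i_\ell$, the resulting term is a deterministic function of those variables. We can therefore apply the lemma to $b_{\ell-1}$, and so on. There are polynomially many applications in all. Moving a maximum inside an average only increases it, so w.o.p.
$$Y_\ell\le n^{\ell\eta}\,2^a\sum_{i_1,\ldots,i_\ell=a}^LN_{i_1}\cdots N_{i_\ell}\,\Gamma(i_1,\ldots,i_\ell).\tag{4}$$
Here $\Gamma$ is defined as follows. For each $u$, draw the answers of $b_u$ beyond position $i_u$ uniformly at random. Then $\Gamma$ is the probability that *some* choice of the remaining answers makes all edge lengths equal.

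Let $j\ge j'$ be the two largest of $i_1,\ldots,i_\ell$. We use $N_i\le N_a$ for $i\ge a$, together with $2^aN_a^2=n$ and $N_j^2\le2\cdot2^{L-j}$.

*Case $\ell=3$.* All answers beyond position $j$ are random. Their contribution to the difference of the two distances must lie in $\beta^j\mathcal C$, so $\Gamma\le|\mathcal C|\,p_{k-j}$ by (1). Including the factor $2^a$, each term in (4) is at most
$$n^{1+o(1)}N_j\,2^{-H(k-j)}\le n^{1+o(1)}\,2^{-H(k-L)}\,2^{(1/2-H)(L-j)}.$$

*Case $\ell=4$.* The answers beyond position $j$ must give three differences of distances that lie in $\beta^j\mathcal C$. By (2), this has probability at most $|\mathcal C|^3g_{k-j}$.

On positions $j'+1,\ldots,j$, three of the four profiles are random. Any three vertices of a 4-cycle form a path. The contribution of these positions to the difference of its two edge lengths must lie in $\beta^{j'}\mathcal C-\beta^j\mathcal C$. By (1), this has probability at most $|\mathcal C|^2p_{j-j'}$.

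The two conditions involve disjoint positions and are independent. Including the factor $2^a$, each term in (4) is therefore at most
$$n^{1+o(1)}N_jN_{j'}\,2^{-G(k-j)-H(j-j')}\le n^{1+o(1)}\,2^{-G(k-L)}\,2^{(1-G)(L-j)+(1/2-H)(j-j')}.$$
There are $n^{o(1)}$ terms and $a\le j'\le j\le L$, so the lemma follows. ∎

**Completion of the proof.** We always have $2^{L-a}\le n$. If $r=n^{1-o(1)}$, then $a>a_0$ implies $N_a<(n/r)\log^2n$, so $2^{L-a}=n^{o(1)}$. Choose $\eta$ small. By Lemma A.5 there is $\delta>0$ such that w.o.p. $Y_3\le n^{-\delta}$ under the hypothesis of (iii), and $Y_4\le n^{-\delta}$ under that of (iv). This includes the versions for $r=n^{1-o(1)}$.

Fix a tuple of $O(1)$ participants, and let $\omega$ be the market without them. If all of them are $a$-survivors, then each is an $a$-survivor when added to $\omega$ alone. This is because deleting unmatched participants from the truncated market preserves stability. Given $\omega$ and the profiles of the tuple, these single-newcomer events involve disjoint sets of scores. So the conditional probability that the tuple is live at level $a$ is at most $\prod_uf_a(b_u)$, and it is zero unless the edge lengths are equal and of level $a$. Failures of w.o.p. events contribute $n^{-\omega(1)}$ to the expectations below.

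*Part (iii).* The expected number of live paths with two edges, summed over the levels, is $O(Ln^{-\delta})$. Lemma A.1 gives (T).

*Part (iv).* For $t$ of level $a$, define the matrix
$$R_t(x,y)=n2^{-k}\sqrt{f_a(x)f_a(y)}\;\mathbf 1(d(x,y)=t),$$
using the men's function for $x$ and the women's for $y$. Then $\sum_t\operatorname{tr}(R_tR_t^\top)^2=Y_4$. Since the eigenvalues of $R_tR_t^\top$ are nonnegative, w.o.p.
$$\sum_t\operatorname{tr}(R_tR_t^\top)^m\le n^{-\delta m/2}\qquad\text{for all }m\ge2.$$

For fixed $m\ge2$, the expected number of live cycles with $2m$ edges is therefore $O(Ln^{-\delta m/2})$. For a path with $2m$ edges starting at a man, the trace is replaced by
$$n2^{-k}\big\langle\sqrt{f_a},(R_tR_t^\top)^m\sqrt{f_a}\big\rangle\le n\operatorname{tr}(R_tR_t^\top)^m.$$
The expected number of such live paths is $O(Ln^{1-\delta m/2})$.

Fix an integer $m_0>\max\{2,2/\delta\}$. With high probability there is no live cycle with at most $2m_0$ edges, and no live path with $2m_0$ edges starting at a man. The latter excludes all longer live cycles, and Lemma A.1 gives (U). ∎

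### A.3 Proofs omitted from Section 4

**Proof of Lemma 4.1.** For transcendental $\beta$ we have $H=1$, so assume that $\beta$ is algebraic. Collision entropy is at most Shannon entropy, and Theorem 2.4 gives $H\le h(\beta)$.

The lower bound combines two standard devices: comparison of characteristic functions, as in Littlewood–Offord theory [11], and Gaussian sums over lattices [4]. We have $p_m=\mathbb P(\varepsilon\in\mathcal L)$, where
$$\mathcal L=\Big\{v\in\mathbb Z^m:\sum_i v_i\beta^i=0\Big\}$$
and the $\varepsilon_i$ are independent with characteristic function $\cos^2(x/2)$. Thus $p_m$ is the Haar average of $\prod_i\cos^2(x_i/2)$ over the annihilator of $\mathcal L$ in the torus.

By Poisson summation, the law $e^{-j^2}/\theta(1)$ on $\mathbb Z$ has characteristic function
$$e^{-x^2/4}\,\frac{\sum_le^{-\pi^2l^2}\cosh(\pi lx)}{\sum_le^{-\pi^2l^2}}\ge e^{-x^2/4}\ge\cos^2(x/2)\qquad(|x|\le\pi).$$
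Hence $p_m\le\theta(1)^{-m}\sum_{v\in\mathcal L}e^{-|v|^2}$.

Let $P$ be the minimal polynomial of $\beta$. By Gauss's lemma, the coefficient vectors of those $z^jP$ of degree less than $m$ form a basis of $\mathcal L$. Each Gram–Schmidt vector is the coefficient vector of $P$ times a monic real polynomial. By Landau's inequality $\|F\|_2\ge M(F)$, its length is at least $M(\beta)$. Poisson summation also gives $\sum_je^{-s^2(j+u)^2}\le\theta(s)$ for every real $u$. Summing over one basis coordinate at a time, we obtain
$$p_m\le\big(\theta(M(\beta))/\theta(1)\big)^m.$$

Since $\theta'<0$, the bound $H\ge c_3h(\beta)$ follows. Finally, $\theta(1)>1.772$ and $\theta(1.7)<1.112$, so their ratio exceeds $2^{2/3}$. Lemma 3.1(i) then gives $G\ge1$. ∎

**Proof of Theorem 4.2.** *Part (i).* Property (S) fails with probability $O(n^3p_k)$, and $p_k\le2^{-c_3h(\beta)k}$. For the second claim, apply Theorem 3.3(ii) with $G\le3H\le3h(\beta)$.

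*Part (ii).* If $\alpha\ne0,\pm1$ is real and algebraic, then one of $\pm\alpha^{\pm1}$ lies in $(0,1)$, and all four have the same Mahler measure. So the real case of Lehmer's conjecture says exactly that $\inf_{0<\beta<1}h(\beta)>0$. If this holds, part (i) supplies $C$. Conversely, if $C$ works for any of the three properties, then part (i) forces $h(\beta)\ge1/(3C)$ for all $\beta$.

*Part (iii).* Either $p_k=2^{-k}$, or $\beta$ is algebraic of degree less than $k$. By Theorem 2.3 and Lemma 4.1, in both cases $-\log p_k=\Omega\big(k(\log\log k/\log k)^3\big)$. For large $C_0$ this gives $p_k\le n^{-4}$. ∎

**Proof of Theorem 4.3.** The block structure below and the value of $H$ are known from the study of the golden Bernoulli convolution [3, 15]. We derive them because $G$ and $\Lambda$ need the same calculation.

Let $\tau=1/\beta$. For $\varepsilon\in\{0,\pm1\}^m$, put $w_0=0$ and $w_i=\tau w_{i-1}+\varepsilon_i$. Then $\sum\varepsilon_i\beta^i=0$ if and only if $w_m=0$. Once $|w_i|\ge\tau$, this remains true at all later steps. Up to sign, the only usable moves are therefore
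$$0\to0,\qquad0\to1,\qquad1\to\tau-1,\qquad\tau-1\to1,\qquad\tau-1\to0.$$
The solutions are the concatenations of zeros and blocks $\pm(1,-1,(0,-1)^j,-1)$ with $j\ge0$. The support of a solution determines its decomposition into blocks. Random signs fit a given block with probability $2^{-(j+2)}$.

With $\sigma=2^{-s}$ and $v$ uniform on $Q_m$, it follows that
$$\sum_{m\ge0}(2z)^m\,\mathbb Eq(v)^s=\Big(1-z-\frac{\sigma^2z^3}{1-\sigma z^2}\Big)^{-1}.$$
Thus $\Lambda(s)=1+\log z$, where $z\in(0,1)$ solves $(1-z)(1-\sigma z^2)=\sigma^2z^3$. Taking $s=1$ gives $H$. Implicit differentiation gives $\Lambda'(1)=0.305\ldots>H/3$. Since $\Lambda$ is concave by Hölder's inequality, $\Lambda(s)\le H(2+s)/3$ on $[0,1]$. Hence $\kappa_S=3/H$.

For $G$, code the answers as $\pm1$. The four distances are equal exactly when the three sequences
$$\tfrac14(x_i-x_i')(y_i+y_i'),\qquad\tfrac14(x_i+x_i')(y_i-y_i'),\qquad\tfrac14(x_i-x_i')(y_i-y_i')$$
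are all solutions. At each position, all three entries vanish with probability $1/4$. Otherwise exactly one, chosen uniformly, equals a fair sign.

Blocks from different sequences cannot interleave, because every block starts with two adjacent nonzero entries and has only isolated internal zeros. So each block can belong to any of the three sequences, and
$$\sum_{m\ge0}(4z)^mg_m=\Big(1-z-\frac{3z^3/4}{1-z^2/2}\Big)^{-1}.$$
This gives $G=2+\log z_3$. Since $\beta\le1/\sqrt2$, Theorem 3.2 and Corollary 3.4 give the three thresholds. ∎
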